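# A sharp worst-case noise threshold for pose graph optimization with a small spectral gap

Claude

*Autonomous unpublished manuscript*

The main theorem of SE-Sync [10] says that its semidefinite relaxation returns the maximum likelihood estimate once the noise $\Delta Q$ in the data matrix is below some $\beta>0$. It does not say how large $\beta$ is. The note [6] repairs the error bound behind that theorem and makes it linear in the noise. We use the linear bound to determine how much adversarial noise can be tolerated by SE-Sync, and how much by any efficient method.

Consider $n$ poses in a fixed dimension $d\ge2$. Let $\lambda$ be the spectral gap of the noiseless data matrix, and let $q$ bound the traces of its diagonal blocks. In the worst case over pose graphs and noise, and as $q/\lambda\to\infty$, there is a sharp transition at

$$\|\Delta Q\|_F=4\sqrt{\frac{\lambda^3}{nq}}.$$

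Below it, the estimate can be computed in polynomial time. Above it, the problem is NP-hard, and no semidefinite relaxation with a data-independent feasible set, of any size, is always exact. The SE-Sync relaxation has its own threshold, with $\sqrt6$ in place of $4$. For $d=2$, the complex relaxation reaches the constant $4$ and is therefore optimal.

## 1 Notation and statements

A pose graph on $n\ge2$ poses carries measurements $\tilde R_{ij}\in SO(d)$, $\tilde t_{ij}\in\mathbb R^d$ and weights $\kappa_{ij},\tau_{ij}\ge0$. The maximum likelihood estimate minimizes

$$\sum_{(i,j)}\kappa_{ij}\|R_j-R_i\tilde R_{ij}\|_F^2+\tau_{ij}\|t_j-t_i-R_i\tilde t_{ij}\|^2 .$$

Eliminating the translations leaves

$$F(R)=\mathrm{Tr}(\tilde QR^TR),\qquad R=[R_1\ \cdots\ R_n]\in SO(d)^n,$$

with $\tilde Q\succeq0$. We call the minimum $p^*$. Exact measurements of the true poses, whose rotations are $\underline R$, give a matrix $\underline Q\succeq0$ with $\underline R\,\underline Q=0$. We set $\Delta Q=\tilde Q-\underline Q$ and take numbers

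$$0<\lambda\le\lambda_{d+1}(\underline Q),\qquad q\ge\max_i\mathrm{Tr}\,\underline Q_{ii}.$$

With $\Pi=I-\frac1n\underline R^T\underline R$ we have $\underline Q\succeq\lambda\Pi$, so $q\ge\lambda$.

Write $d_{\mathcal O}(R,R')=\min_{G\in O(d)}\|R-GR'\|_F$. If $R^*$ minimizes $F$ over $O(d)^n$, then Section 4 of [6] gives

$$d_{\mathcal O}(\underline R,R^*)\le\frac{4\sqrt{dn}\,\|\Delta Q\|_2}{\lambda},\qquad \mathrm{Tr}(\underline QR^{*T}R^*)\le2\sqrt{dn}\,\|\Delta Q\|_2\,d_{\mathcal O}(\underline R,R^*).\tag{1}$$

A *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality. A *semidefinite relaxation* for $n$ poses is a spectrahedral shadow $\mathcal K$ containing $R^TR$ for every $R\in SO(d)^n$. It is *exact* on a pose graph if $\inf_{Z\in\mathcal K}\mathrm{Tr}(\tilde QZ)=p^*$. SE-Sync uses $\mathcal K=\{Z\succeq0:Z_{ii}=I_d\}$, and each level of the moment hierarchy is another example.

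**Theorem 1.** *If $\|\Delta Q\|_2\le\frac15\sqrt{\lambda^3/(dnq)}$, then the SE-Sync relaxation has a unique solution, and it is $R^{*T}R^*$ for a minimizer $R^*\in SO(d)^n$.*

Let $\mathcal P(K,\nu)$ be the class of pose graphs for which there are true poses, and numbers $\lambda,q$ as above, with $q=K\lambda$ and

$$\min\left\{\|\Delta Q\|_F,\ \sqrt{2d}\,\|\Delta Q\|_2\right\}\le\nu\sqrt{\frac{\lambda^3}{nq}}.\tag{2}$$

An algorithm sees only the measurements and weights, given as rational numbers.

**Theorem 2.** *Fix $d\ge2$ and $0<\theta<1$. There are $K_0$, $n_0$ and $c>0$ such that the following hold for every $K\ge K_0$.*

*(a) On $\mathcal P(K,4-\theta)$ the minimizer is unique up to a global rotation. It can be computed to distance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For $d=2$, the complex semidefinite relaxation is exact.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a point within orbital distance $c/\sqrt K$ of a minimizer for every input in $\mathcal P(K,4+\theta)$.*

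*(c) For $n\ge n_0$, every semidefinite relaxation for $n$ poses is inexact on some member of $\mathcal P(K,4+\theta)$.*

*(d) The SE-Sync relaxation is exact on $\mathcal P(K,\sqrt6-\theta)$. For each $n\ge8$ it is inexact on some member of $\mathcal P(K,\sqrt6+\theta)$ with $n$ poses.*

In the examples for (b), (c) and (d), both $\|\Delta Q\|_F$ and $2\|\Delta Q\|_2$ are bounded by the right side of (2). So the thresholds are sharp in the Frobenius norm for every $d$, and in the spectral norm for $d=2$.

We will use the following elementary facts.

*Aligned points.* Suppose $R,R'\in O(d)^n$ and $r=\|R-R'\|_F=d_{\mathcal O}(R,R')$. Then $RR'^T$ is symmetric. Since $RR^T=R'R'^T=nI$, we get

$$(R-R')R'^T=-\tfrac12(R-R')(R-R')^T,\qquad\|(R-R')R'^T\|_*=\tfrac12r^2.\tag{3}$$

Also, two orthogonal matrices of opposite determinant are at distance at least $2$.

*Rotations move two directions at once.* For $M\in SO(d)$, the nonzero eigenvalues of $C=2I-M-M^T=(M-I)^T(M-I)$ come in pairs, so $\|C\|_2\le\frac12\mathrm{Tr}\,C$. Let $\|\cdot\|_{(2)}$ denote the sum of the two largest singular values. Von Neumann's trace inequality gives

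$$\mathrm{Tr}(C\Lambda)\le\tfrac12\|\Lambda\|_{(2)}\mathrm{Tr}\,C\qquad\text{for symmetric }\Lambda.\tag{4}$$

By linearity, (4) also holds for $C=2I-M-M^T$ with $M\in\mathrm{conv}\,SO(d)$.

*Multipliers.* A critical point $R$ of $F$ satisfies $R\tilde Q=R\Lambda$, where $\Lambda$ is block diagonal with symmetric blocks $\Lambda_i=R_i^T(R\tilde Q)_i$. We put

$$u(R)=\max_i\|\Lambda_i\|_{(2)}.$$

The usual dual certificate [1, 10] shows that

$$\|\Lambda\|_2<\lambda_{d+1}(\tilde Q)\ \Longrightarrow\ R^TR\text{ is the unique solution of the SE-Sync relaxation}.\tag{5}$$

Indeed, $S=\tilde Q-\Lambda$ then has at most $d$ nonpositive eigenvalues, and $RS=0$. So $S\succeq0$, and its kernel is the row space of $R$. A feasible $Z$ has $\mathrm{Tr}(\tilde QZ)=F(R)+\mathrm{Tr}(SZ)$. An optimal one is therefore of the form $R^THR$, and its diagonal blocks force $H=I$.

## 2 Below the threshold, the multipliers stay below twice the gap

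Scale so that $\lambda=1$ and $q=K$. Let $R^*$ minimize $F$ over $O(d)^n$, and choose it in its orbit so that $D=R^*-\underline R$ has norm $\delta=\|D\|_F=d_{\mathcal O}(\underline R,R^*)$. For any $Q\succeq0$, factoring through $Q^{1/2}$ gives

$$\|(R^*Q)_i\|_*\le\sqrt{\mathrm{Tr}(QR^{*T}R^*)\,\mathrm{Tr}\,Q_{ii}}.\tag{6}$$

Under the hypothesis of Theorem 1, (1) gives $\delta\le4/5$, so $R^*\in SO(d)^n$. By (1) and (6),

$$\|\Lambda\|_2+\|\Delta Q\|_2\le\left(\sqrt{8dnK}+\sqrt n+1\right)\|\Delta Q\|_2\le\tfrac15\left(\sqrt8+\tfrac1{\sqrt2}+\tfrac12\right)<1.$$

Since $\lambda_{d+1}(\tilde Q)\ge1-\|\Delta Q\|_2$, (5) proves Theorem 1.

For the sharp constants, assume (2) with $\nu\le4$. From here on, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $n$ and in the pose graph. We have $\sqrt n\|\Delta Q\|_2\le4/\sqrt K$. Thus $\delta=o(1)$ by (1), and again $R^*\in SO(d)^n$.

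Put $\eta=\|\underline R\,\Delta Q\,\Pi\|_F$. The matrix $(I-\Pi)\Delta Q\,\Pi$ and its transpose are orthogonal components of $\Delta Q$, so $\eta^2\le\frac n2\|\Delta Q\|_F^2$. Also $\eta^2\le dn\|\Delta Q\|_2^2$. Hence

$$K\eta^2\le\nu^2/2.\tag{7}$$

Let $Q'=\underline Q-\Pi\succeq0$ and $E=\mathrm{Tr}(Q'R^{*T}R^*)=\mathrm{Tr}(DQ'D^T)$. By (3), $\|D\Pi\|_F^2\ge\delta^2-\delta^4/(4n)$, and so

$$\mathrm{Tr}(D\tilde QD^T)\ge E+(1-o(1))\delta^2.\tag{8}$$

Splitting $\underline R\tilde Q=\underline R\,\Delta Q\,\Pi+\underline R\,\Delta Q(I-\Pi)$ and using (3) once more,

$$|\langle D,\underline R\tilde Q\rangle|\le\eta\delta+\tfrac12\|\Delta Q\|_2\delta^2.\tag{9}$$

In the decomposition $R^*\tilde Q=R^*Q'+D\Pi+R^*\Delta Q$, the last two terms have spectral norm $o(1)$. Writing $u=u(R^*)$, we obtain from (6)

$$u\le\sqrt{KE}+o(1).\tag{10}$$

We now bound $E$ twice. First, optimality gives

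$$0\ge F(R^*)-F(\underline R)=\mathrm{Tr}(D\tilde QD^T)+2\langle D,\underline R\tilde Q\rangle.$$

By (8) and (9), $E\le2\eta\delta-(1-o(1))\delta^2\le(1+o(1))\eta^2$. Then (7) and (10) give $u\le\sqrt8+o(1)<3$.

Second, criticality and (4) give

$$\mathrm{Tr}(D\tilde QD^T)+\langle D,\underline R\tilde Q\rangle=\langle D,R^*\Lambda\rangle=\tfrac12\sum_i\mathrm{Tr}(D_i^TD_i\Lambda_i)\le\tfrac u4\delta^2.$$

Therefore $E\le\eta\delta-(1-\frac u4-o(1))\delta^2\le\eta^2/(4-u-o(1))$. Together with (7) and (10), this yields

$$u^2(4-u)\le\nu^2/2+o(1),\qquad0\le u<3.\tag{11}$$

The function $u^2(4-u)$ increases on $[0,2]$, takes the values $3$ and $8$ at $u=1$ and $u=2$, and is at least $8$ on $[2,3]$. So there is $\theta_1\in(0,1)$, depending only on $\theta$, such that for large $K$

$$\nu\le\sqrt6-\theta\ \Longrightarrow\ u\le1-\theta_1,\qquad\quad\nu\le4-\theta\ \Longrightarrow\ u\le2-\theta_1.\tag{12}$$

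The first implication and (5) prove the positive half of (d).

## 3 Below twice the gap, the estimate can be computed

The certificate (5) needs multipliers smaller than the gap. Inequality (4) lets us go twice as far. The following criterion does not mention the true poses.

**Lemma 3.** *Let $\tilde\lambda=\lambda_{d+1}(\tilde Q)>0$ and fix $0<\mu\le\frac14$. Suppose a critical point $R^*\in SO(d)^n$ satisfies*

$$u(R^*)\le(2-4\mu)\tilde\lambda,\qquad F(R^*)\le(\mu/100)^2n\tilde\lambda.$$

*Then $R^*$ is the unique minimizer on $SO(d)^n$ up to a global rotation, and the other conclusions of Theorem 2(a) hold.*

*Proof.* Scale so that $\tilde\lambda=1$. Let the rows of $V\in\mathbb R^{d\times dn}$ be orthogonal eigenvectors of length $\sqrt n$ for the $d$ smallest eigenvalues of $\tilde Q$. Then $\tilde Q\succeq I-\frac1nV^TV$. For $R\in SO(d)^n$ we have $\|RV^T\|_2\le n$, so the Hölder argument of [6] gives

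$$F(R)\ge dn-\tfrac1n\|RV^T\|_F^2\ge dn-\|RV^T\|_*=\tfrac12d_{\mathcal O}(R,V)^2.$$

Thus every $R$ with $F(R)\le F(R^*)$ has $d_{\mathcal O}(R,V)\le\mu\sqrt n/70$, and so lies in

$$\mathcal N=\{Y\in SO(d)^n:\ d_{\mathcal O}(Y,R^*)\le\mu\sqrt n/20\}.$$

For $Y\in\mathcal N$ we have $\|Y^TY-V^TV\|_2\le2\sqrt n\,d_{\mathcal O}(Y,V)\le\mu n$. Hence

$$\tilde Q-(1-\mu)I\succeq-\tfrac1nY^TY.\tag{13}$$

It follows that

$$\Phi_Y(X)=\mathrm{Tr}(\tilde QX^TX)+(1-\mu)\left(dn-\|X\|_F^2\right)+\tfrac2n\|(X-Y)Y^T\|_F^2$$

is a convex function of $X$. We minimize it over $(\mathrm{conv}\,SO(d))^n$.

Rotate $R^*$ so that $r=\|R^*-Y\|_F=d_{\mathcal O}(Y,R^*)$. The aligning matrix has determinant $1$ because $r<2\sqrt n$. For $X\in(\mathrm{conv}\,SO(d))^n$, put

$$D=X-R^*,\qquad C_i=2I-X_i^TR_i^*-R_i^{*T}X_i,\qquad T=\sum_i\mathrm{Tr}\,C_i.$$

Expanding around $R^*$ gives

$$\mathrm{Tr}(\tilde QX^TX)=F(R^*)-\sum_i\mathrm{Tr}(C_i\Lambda_i)+\mathrm{Tr}(D\tilde QD^T),\qquad 0\le dn-\|X\|_F^2=T-\|D\|_F^2.$$

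By (4), $\sum_i\mathrm{Tr}(C_i\Lambda_i)\le(1-2\mu)T$. With (13), we get

$$\Phi_Y(X)\ge F(R^*)+\mu\|D\|_F^2-\tfrac1n\|DY^T\|_F^2+\tfrac2n\|(X-Y)Y^T\|_F^2.$$

By (3), $\|(R^*-Y)Y^T\|_F\le r^2/2$, and so $\|DY^T\|_F^2\le2\|(X-Y)Y^T\|_F^2+r^4/2$. Therefore

$$\Phi_Y(X)\ge F(R^*)+\mu\|X-R^*\|_F^2-\frac{r^4}{2n},\qquad\Phi_Y(R^*)\le F(R^*)+\frac{r^4}{2n}.\tag{14}$$

Taking $X=Y$ gives $F(Y)\ge F(R^*)+\mu r^2/2$ on $\mathcal N$. This proves optimality and uniqueness.

Now let $X$ minimize $\Phi_Y$ to within $\xi$, and let $Y^+$ be a nearest point of $SO(d)^n$ to $X$. By (14),

$$\|Y^+-R^*\|_F\le2\|X-R^*\|_F\le\frac{2r^2}{\sqrt{\mu n}}+2\sqrt{\xi/\mu}\le\frac r{10}+2\sqrt{\xi/\mu}.$$

Take $\varepsilon<1$ and let $\xi$ be a small multiple of $\mu^3\varepsilon^2$. The iteration $Y\mapsto Y^+$ then stays in $\mathcal N$ and reaches distance $\varepsilon$ in $O(\log(n/\varepsilon))$ steps.

To start it, consider $V$ and $V$ with one row negated. One of them is within $\mu\sqrt n/70$ of a rotation of $R^*$. The other is that close to a reflection of $R^*$, and so is more than $\sqrt n$ away from $SO(d)^n$. Rounding the one nearer to $SO(d)^n$ gives a point of $\mathcal N$.

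Each step minimizes a convex quadratic over a product of copies of one fixed spectrahedron [12], which takes polynomial time by the ellipsoid method. The eigenvalue, the eigenvectors and the roundings are needed only to polynomially many bits. Here $V$ is well conditioned because $\lambda_d(\tilde Q)\le F(R^*)/n$.

Finally, let $d=2$, and let $\mathbf J$ be block diagonal with a quarter turn in each block. In real notation, the complex relaxation [3] is the SE-Sync relaxation applied to $\tilde Q^c=\frac12(\tilde Q+\mathbf J^T\tilde Q\mathbf J)$. This matrix gives the same cost on $SO(2)^n$, and its multipliers at $R^*$ are $\frac12(\mathrm{Tr}\,\Lambda_i)I$, of norm at most $1-2\mu$. Since $R^{*T}R^*$ commutes with $\mathbf J$, (13) with $Y=R^*$ gives $\lambda_{d+1}(\tilde Q^c)\ge1-\mu$. Now (5) applies. $\square$

In the setting of Section 2, $\tilde\lambda\ge1-o(1)$ and $F(R^*)/n\le F(\underline R)/n\le d\|\Delta Q\|_2=o(1)$. So (12) and Lemma 3 with $\mu=\theta_1/8$ prove (a).

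## 4 A loop that buckles at the threshold

The extremal case of (11) is a loop whose rotation measurements say that one side is straight, while its translation measurements say that this side is slightly too long to fit.

Write $e=e_1$. For a unit vector $y\perp e$, put $J_y=ye^T-ey^T$, and let $U(\phi)=\exp(\phi J_{e_2})$. Take $N$ even, $n\ge2N$, $\tau>2$ and $0<\rho<\pi/2$. Define

$$\underline R_i=U((-1)^i\rho),\quad a_i=1\quad(i\le N),\qquad\quad\underline R_i=I,\quad a_i=-\frac{N\cos\rho}{n-N}\quad(i>N).$$

Since $\sum_ia_i\underline R_ie=0$, there are true positions with $\underline t_{i+1}=\underline t_i+a_i\underline R_ie$, indices taken modulo $n$.

Each edge $(i,i+1)$ carries the exact translation measurement $a_ie$ with weight $n\tau$. All other translation weights are zero. Every pair of poses carries the rotation measurement $I$ with weight $1/n$. Writing $x_i=R_ie$ and $v=\sum_ia_ix_i$, the cost is

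$$F_0(R)=\frac1n\sum_{i<j}\|R_i-R_j\|_F^2+\tau\|v\|^2.$$

Let $A=[I\ \cdots\ I]$, and let $a\in\mathbb R^{dn}$ have blocks $a_ie$. Then

$$\underline Q=I-\tfrac1n\underline R^T\underline R+\tau aa^T,\qquad\tilde Q=I-\tfrac1nA^TA+\tau aa^T.\tag{15}$$

Put $h=N(1-\cos\rho)$. The matrix $\frac1n\underline RA^T$ is diagonal, with two entries $1-h/n$ and the rest equal to $1$. So $\Delta Q$, a difference of two projections, has nonzero eigenvalues $\pm\sqrt{1-(1-h/n)^2}$, each twice. Hence

$$\|\Delta Q\|_F=2\|\Delta Q\|_2\le\sqrt{8h/n}.\tag{16}$$

Given $\theta$ and $K$, take a small rational $\omega>0$ and set

$$\lambda=1-\omega,\qquad q=K\lambda,\qquad\tau=\lfloor q\rfloor-2d,\qquad h=(2+\omega)/\tau.$$

These $\lambda$ and $q$ remain valid if each rotation weight is multiplied by a factor in $[1-\omega,1+\omega]$. Such a change moves $\Delta Q$ by at most $\omega\sqrt{8h/n}$ in Frobenius norm. After it, we therefore have

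$$\sqrt{\frac{nq}{\lambda^3}}\,\max\{\|\Delta Q\|_F,2\|\Delta Q\|_2\}\le(1+2\omega)\sqrt{\frac{8(2+\omega)q}{(1-\omega)^3\tau}}<4+\theta,\tag{17}$$

provided $\omega=\omega(\theta)$ is small and $K$ is large. All these pose graphs lie in $\mathcal P(K,4+\theta)$, whatever $N$ and $n$ are.

Let $m=2(n-h)/(n\tau-2)$ and $g=h-m$. Since $\tau h>2$, we have $0<m<2/\tau$, so $\omega/\tau<g<3/\tau$. Define

$$\mathcal Z=\Big\{z\in\mathbb C^n:\ |z_i|=1\text{ for all }i,\quad z_i=1\text{ for }i>N,\quad\sum_{i\le N}z_i=N-g\Big\}.$$

This set is nonempty, since we may take the first $N$ coordinates in conjugate pairs with real part $1-g/N$. For $z\in\mathcal Z$ with arguments $\phi_i$, let $R(z,y)$ have blocks $\exp(\phi_iJ_y)$.

**Lemma 4.** *There is a number $p_0$ such that every $R\in SO(d)^n$ satisfies*

$$\|R_i-R_j\|_F^2\ge2\|x_i-x_j\|^2\ \text{ for all }i,j,\qquad\Psi(x):=\frac2n\sum_{i<j}\|x_i-x_j\|^2+\tau\|v\|^2\ge p_0.$$

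*All of these are equalities exactly when $R$ is a global rotation of some $R(z,y)$. In particular, those are the minimizers of $F_0$, and $\min F_0=p_0$.*

*Proof.* The first inequality is (4) with $\Lambda=ee^T$. For the second, note that $\sum_ix_i=v+\sum_{i>N}(1-a_i)x_i$, where the coefficients $1-a_i$ are positive and sum to $n-h$. Hence

$$\Psi(x)=2n-\frac2n\Big\|\sum_ix_i\Big\|^2+\tau\|v\|^2\ge2n-\frac2n(\|v\|+n-h)^2+\tau\|v\|^2.$$

The right side is strictly convex in $\|v\|$ and is least at $\|v\|=m$. Call its least value $p_0$. Normalize $R_n=I$. Then $\Psi(x)=p_0$ exactly when $x_i=e$ for all $i>N$ and $v=me$. Given the first condition, the second says $\sum_{i\le N}x_i=(N-g)e$.

Equality for the pair $(i,n)$ means that $(R_i-I)^T(R_i-I)$ is zero, or has rank two with $e$ in its range. So $R_i=\exp(\phi_iJ_{y_i})$ for some $\phi_i$ and $y_i$. Expanding

$$\exp(\phi J_y)=I+\sin\phi\,J_y-(1-\cos\phi)(ee^T+yy^T)$$

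gives

$$\|R_i-R_j\|_F^2-2\|x_i-x_j\|^2=2(1-\cos\phi_i)(1-\cos\phi_j)\left(1-\langle y_i,y_j\rangle^2\right).$$

This vanishes for all pairs exactly when a single $y$ can be used for every $i$. The conditions on $x$ then say that $z\in\mathcal Z$. $\square$

So just above the threshold, the unique minimizer is replaced by a family whose dimension grows with $N$. The next two sections use this family.

## 5 Above the threshold, the problem is NP-hard

Given a matrix $B$ with $k$ columns and entries in $\{0,\pm1\}$, it is NP-complete to decide whether $Bs=0$ has a solution $s\in\{\pm1\}^k$. Indeed, positive one-in-three satisfiability is NP-complete [13], and a clause on variables $i,j,l$ becomes $s_i+s_j+s_l+s_1=0$, where $s_1$ is an extra variable.

Suppose an algorithm as in (b) exists with $c=\sqrt{\omega/12}$. We show that, for a solvable system and any $j$, it finds the value of $s_1s_j$ in some solution.

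Add $k$ new variables constrained to equal $s_1$ and $k$ constrained to equal $s_j$, and call the enlarged matrix $B$ again. Use the loop with $N=6k$ and $n=2N$. For $i\le3k$ write $i'=i+3k$, and put $b=1-g/N$. Define

$$W(x)=\sum_{i\le3k}\|x_i+x_{i'}-2bx_n\|^2+\sum_l\Big\|\sum_{i\le3k}B_{li}(x_i-x_{i'})\Big\|^2.$$

On unit vectors, $W(x)=w_0-\sum_{i<l}H_{il}\|x_i-x_l\|^2$ for explicit rational numbers $w_0$ and $H_{il}$. Change the rotation weights to $\kappa_{il}=1/n-\xi H_{il}$, where $\xi=\omega/(n\max|H_{il}|)$.

The resulting pose graph has rational data of polynomial size. By (17), it lies in $\mathcal P(K,4+\theta)$ whether or not the system is solvable. By Lemma 4, its cost satisfies

$$F(R)\ge\Psi(x)+2\xi(W(x)-w_0)\ge p_0-2\xi w_0,$$

with equality throughout exactly at the global rotations of those $R(z,y)$ for which $W=0$.

The first sum in $W$ vanishes at $R(z,y)$ exactly when

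$$z_i=b+\mathrm is_i\sqrt{1-b^2},\qquad z_{i'}=\bar z_i$$

for some signs $s_i$. Every choice of signs gives a point of $\mathcal Z$. The second sum then vanishes exactly when $Bs=0$. So if the system is solvable, every minimizer encodes a solution.

Let $T_1$ be the sum of $x_i-x_{i'}$ over the $k$ copies of $s_1$, and define $T_j$ likewise. At a minimizer, up to a common rotation,

$$T_1=2k\sqrt{1-b^2}\,s_1y,\qquad T_j=2k\sqrt{1-b^2}\,s_jy.$$

Both have length at least $2\sqrt{kg/6}$, since $1-b^2\ge g/N$. The algorithm returns a matrix within orbital distance $c/\sqrt K\le\sqrt{g/12}$ of a minimizer. After alignment, each of the two sums changes by at most $\sqrt{2k}\sqrt{g/12}=\sqrt{kg/6}$, and so turns by at most $30^\circ$. The sign of $\langle T_1,T_j\rangle$, computed from the output, is therefore $s_1s_j$.

We append the corresponding equation $s_j=\pm s_1$ to the original system, which keeps it solvable, and repeat for $j=2,\dots,k$. This produces a candidate that solves the original system if any solution exists. Checking it decides the problem, which proves (b).

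## 6 Above the threshold, no semidefinite relaxation is always exact

We use the following theorem of Scheiderer [14, Section 4]. *Let $\mathcal S\subset\mathbb R^3$ be semialgebraic with nonempty interior, and map it by the vector of all nonconstant monomials of degree at most $6$. The closed convex hull of the image is not a spectrahedral shadow.* We also use that affine sections and affine images of spectrahedral shadows are spectrahedral shadows.

Take the loop of Section 4, with $N$ an absolute constant fixed below and $n\ge n_0=2N$. Suppose $\mathcal K$ is exact on every member of $\mathcal P(K,4+\theta)$ with $n$ poses. Write $\hat z=(\bar z_iz_j)_{i<j}$. We first show that

$$\mathcal C=\mathrm{conv}\{\hat z:z\in\mathcal Z\}$$

is then a spectrahedral shadow.

Let $\mathcal M$ be the set of matrices $R(z,y)^TR(z,y)$, and let $\mathcal K_0$ be the intersection of $\mathcal K$ with the affine hull of $\mathcal M$. Define an affine map $\pi$ by

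$$\pi_{ij}(Z)=\tfrac12(\mathrm{Tr}\,Z_{ij}-d+2)+\tfrac{\mathrm i}2\mathrm{Tr}(J_{e_2}^TZ_{ij}),\qquad i<j.$$

On $\mathcal M$ its value is $\cos(\phi_j-\phi_i)+\mathrm i\langle y,e_2\rangle\sin(\phi_j-\phi_i)$. Thus $\pi(Z)$ is a convex combination of $\hat z$ and its conjugate, and it equals $\hat z$ when $y=e_2$. Since $\mathcal Z$ is closed under conjugation, $\mathrm{conv}\,\pi(\mathcal M)=\mathcal C$. In particular, $\mathcal C\subset\pi(\mathcal K_0)$.

For the reverse inclusion, take arbitrary reals $\alpha_{ij},\beta_{ij}$. Give the pair $i<j$ the rotation weight $1/n+s\alpha_{ij}$ and the rotation measurement $U(s\beta_{ij})$. For small $s>0$ this pose graph is still in $\mathcal P(K,4+\theta)$, because (17) is strict. Its data matrix is $\tilde Q+s\dot Q+O(s^2)$. On $\mathcal M$, and hence on $\mathcal K_0$,

$$\mathrm{Tr}(\tilde QZ)=p_0,\qquad\mathrm{Tr}(\dot QZ)=L(\pi(Z)),\qquad L(w)=\sum_{i<j}\Big(4\alpha_{ij}(1-\mathrm{Re}\,w_{ij})-\tfrac4n\beta_{ij}\,\mathrm{Im}\,w_{ij}\Big).$$

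As $s\to0$, the perturbed minimizers accumulate only at minimizers of $F_0$. So the perturbed minimum is at least $p_0+s\min_{\mathcal C}L-o(s)$. Exactness now gives, for each $Z\in\mathcal K_0$,

$$p_0+sL(\pi(Z))+O(s^2)\ge p_0+s\min_{\mathcal C}L-o(s).$$

Thus $L(\pi(Z))\ge\min_{\mathcal C}L$. The linear part of $L$ is arbitrary, so $\pi(Z)\in\mathcal C$. We conclude that $\mathcal C=\pi(\mathcal K_0)$ is a spectrahedral shadow.

Next, let $\mathcal Z'\subset\mathcal Z$ be cut out by homogeneous complex linear equations $\ell_k(z)=0$. On $\mathcal Z$, the sum $\sum_k|\ell_k(z)|^2$ is a nonnegative affine function of $\hat z$. Its zero set in $\mathcal C$ is $\mathrm{conv}\{\hat z:z\in\mathcal Z'\}$. Since $z_n=1$, the vector $z$ is a real affine function of $\hat z$. Therefore

$$\mathrm{conv}\,\mathcal Z'\text{ is a spectrahedral shadow}.\tag{18}$$

We contradict (18) by using Kempe's reversor linkage [8] to impose multiplicative relations with linear equations. All coordinates are close to $1$ when $K$ is large, since $\sum_i|z_i-1|^2=2g<6/\tau$ on $\mathcal Z$.

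Let $M(\zeta)=(2\zeta+1)/(\zeta+2)$. This map is a bijection of the unit circle, and $\gamma=M(\mathrm i)=(4+3\mathrm i)/5$. For unit complex numbers $\zeta_1,\zeta_2$ with $\zeta_1/\zeta_2$ near $\mathrm i$, consider the equation $2\zeta_1+\zeta_2=2\zeta_1'+\zeta_2'$. Two distinct circles meet in at most two points, so its unit solutions are exactly

$$(\zeta_1',\zeta_2')=(\zeta_1,\zeta_2)\qquad\text{and}\qquad(\zeta_1',\zeta_2')=M(\zeta_1/\zeta_2)\,(\zeta_2,\zeta_1).$$

Now let $x,w,x',p,p',p''$ be unit complex numbers near $1$, and impose

$$2\mathrm ix+w=\gamma(2p+\mathrm ip'),\qquad2\mathrm iw+x'=\gamma(2p''+\mathrm ip).\tag{19}$$

Since $\gamma\ne\mathrm i$, each equation is on its second branch. Hence $wM(\mathrm ix/w)=\gamma p=wM(\mathrm iw/x')$, which gives $xx'=w^2$. Conversely, if $xx'=w^2$, then the second branches define $p,p',p''$ solving (19). They depend continuously on $x,w,x'$ and equal $1$ when $x=w=x'=1$.

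Assign a coordinate $z_\alpha$ to each $\alpha\in\{-6,\dots,6\}^3$, using $z_n=1$ for $\alpha=0$. For each pair $\alpha\ne\alpha'$ with an integer midpoint, impose (19) on

$$(x,w,x')=(z_\alpha,z_{(\alpha+\alpha')/2},z_{\alpha'})$$

with three new auxiliary coordinates. Add one coordinate constrained to equal $z_n$ if this is needed to make the count even. Number these coordinates, apart from $z_n$, as $1,\dots,N-2$. This fixes $N$ and $\mathcal Z'$.

On $\mathcal Z'$ the small arguments of the $z_\alpha$ have vanishing second differences. Those along the axes make the argument affine in each coordinate of $\alpha$, and those along the face diagonals remove the mixed terms. So $z_\alpha=\exp(\mathrm i\langle\alpha,t\rangle)$ for some $t\in\mathbb R^3$.

Every sufficiently small $t$ occurs. The auxiliary coordinates are supplied by (19), and it remains to solve

$$z_{N-1}+z_N=N-g-\sum_{i\le N-2}z_i$$

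in unit complex numbers. The right side equals $2-g$ at $t=0$. It therefore has modulus less than $2$ nearby, and a solution exists.

Hence the set $\mathcal S$ of points $(\sin t_1,\sin t_2,\sin t_3)$ arising from $\mathcal Z'$ has nonempty interior. It is compact and semialgebraic, being a linear image of $\mathcal Z'$. Each monomial of degree at most $6$ in these sines is a real affine function of $(z_\alpha)$. So (18) contradicts Scheiderer's theorem, and (c) follows.

## 7 The constant $\sqrt6$ cannot be raised

Use the loop of Section 4 with $N=4$, $n\ge8$, $\lambda=1$, $q=K$ and $\tau=K-d$. This time the rotation measurements are $A_i^TA_j$, where $A_i=U((-1)^i\psi)$ for $i\le4$ and $A_i=I$ otherwise. Formula (15) holds with this $A$.

Fix $f\in(1,2)$. For large $K$, the intermediate value theorem provides a small $\phi>0$, and then $\psi\in(0,\phi)$, with

$$4\tau(\cos\phi-\cos2\phi)=f,\qquad2\chi\sin(\phi-\psi)=f\sin\phi,\qquad\text{where }\chi=1-\tfrac4n(1-\cos(\phi-\psi)).$$

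Set $\rho=2\phi$. Then $K\phi^2=f/6+o(1)$ and $\rho-\psi=(1+f/2+o(1))\phi$. The computation of (16), with $\rho-\psi$ in place of $\rho$, gives

$$nK\|\Delta Q\|_F^2=4nK\|\Delta Q\|_2^2\le16K(\rho-\psi)^2=\tfrac83f(1+f/2)^2+o(1).$$

The main term tends to $6$ as $f\to1$. So for $f$ near $1$ and $K$ large, this pose graph lies in $\mathcal P(K,\sqrt6+\theta)$.

Let $R_i=U((-1)^i\phi)$ for $i\le4$ and $R_i=I$ otherwise. Then $\frac1nRA^T=\Gamma:=\mathrm{diag}(\chi,\chi,1,\dots,1)$ and $\tau Ra=fe$. By (15),

$$\Lambda_i=R_i^T(R\tilde Q)_i=I-R_i^T\Gamma A_i+fa_iR_i^Tee^T=fa_iee^T+o(1).$$

The equation defining $\psi$ says precisely that these blocks are symmetric. Thus $R$ is critical, with $u(R)\le f+o(1)$ and $F(R)=2n(1-\chi^2)+f^2/\tau=o(1)$. As $\lambda_{d+1}(\tilde Q)\ge1$, Lemma 3 shows that $R$ is the minimizer.

Suppose the SE-Sync relaxation were exact. It is strictly feasible, so duality would give a block diagonal $\Lambda'$ with $\tilde Q-\Lambda'\succeq0$ and $R(\tilde Q-\Lambda')=0$. This forces $\Lambda'=\Lambda$. But the vector $x=(e,0,-e,0,\dots,0)$ has $Ax=0$ and $a^Tx=0$, so

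$$x^T(\tilde Q-\Lambda)x=2-2f+o(1)<0.$$

This contradiction proves the rest of (d), and completes the proof of Theorem 2.

## 8 Comparison with earlier bounds

The result of [10] gives a positive exactness radius, and [4] places it in a general stability theory for semidefinite relaxations. The linear bound (1) of [6] adapts an argument from [1]. For planar pose graphs, Ding, Chen, Cao and Yang [5] obtain an explicit sufficient condition from a linear bound of the same kind. Examples with a duality gap appear in [3], and for other rotation estimation problems in [2]. These works concern particular relaxations, and we know of no earlier sufficient condition for pose graphs that is matched by a hardness result.

For rotation measurements alone, McRae and Boumal [9, Corollary 2] prove exactness when $\|\Delta Q\|_2<\lambda/(2\sqrt{5dn})$. Theorem 1 covers translations as well, at the cost of a factor $\sqrt{\lambda/q}$. Theorem 2 shows that no semidefinite relaxation avoids this factor, and that no polynomial-time algorithm does unless $\mathrm P=\mathrm{NP}$.

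Part (b) also shows that (1) marks a computational limit. On the hard instances, (1) places the estimate within $O(K^{-1/2})$ of the truth, and locating the estimate to a small multiple of that distance is NP-hard.

The algorithm of Section 3 combines two known devices: relaxation to $\mathrm{conv}\,SO(d)$ [11, 12], and convexification by a multiple of a norm that is constant on the feasible set [7].

The threshold can also be stated without the true poses. Let $0<\tilde\lambda\le\lambda_{d+1}(\tilde Q)$ and $\tilde q\ge\max_i\mathrm{Tr}\,\tilde Q_{ii}$, with $\tilde q/\tilde\lambda$ sufficiently large in terms of $d$ and $\theta$. Applying (6) to $\tilde Q$ gives $u\le\sqrt{\tilde qp^*}$ at a minimizer. So Lemma 3 solves the problem whenever $\sqrt{\tilde qp^*}\le(2-\theta)\tilde\lambda$. The instances of Section 5 allow $\tilde\lambda=\lambda$ and $\tilde q=q$, and they have $p^*\le F([I\ \cdots\ I])=(2+\omega)^2/\tau$. Taking $\omega$ small shows that the problem is NP-hard under the promise $\sqrt{\tilde qp^*}\le(2+\theta)\tilde\lambda$.

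All of these thresholds are worst-case statements. The extremal graphs have dense rotation measurements and a single translation loop, and a particular graph may tolerate more noise, especially random noise. For $d\ge3$, we have located the spectral-norm threshold only within a factor $\sqrt{d/2}$, and we have not shown that a single semidefinite relaxation reaches the constant $4$.
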